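# THE EXACT MINIMAX ERROR OF ESTIMATING GENERALIZED DEMOGRAPHIC PARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalized demographic parity (GDP) measures prediction bias with respect to a continuous sensitive attribute. Jiang et al. (2022) bound the mean squared error of its histogram and kernel estimates by $O(N^{-2/3})$ and $O(N^{-4/5})$. We determine the smallest possible worst-case error up to a factor $1+o(1)$. The result covers every Hölder smoothness of the local prediction average and any number of attributes, and the attribute distribution is unknown and arbitrary. For one attribute and an $L$-Lipschitz local average, the minimax error is $(\kappa^2+o(1))\,(9L/(N\log^2N))^{2/3}$. The constant $\kappa$ is the value of an extremal problem: approximate a weighted $\ell_1$ norm by functions with spectrum in a convex set described by analytic discs. We construct an estimator that attains this constant, and show that the same constant determines the shortest confidence interval of fixed length.

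## 1 INTRODUCTION

A fairness audit sees finitely many samples, so the bias it reports is an estimate. For continuous attributes such as age, Jiang et al. (2022) introduced GDP and analyzed two estimators. Their Theorem 3 gives mean squared error $O(N^{-2/3})$ for a histogram and $O(N^{-4/5})$ for a kernel method. The proof of the second bound uses two derivatives of both the local prediction average and the attribute density. Their list of future work includes exact error expressions, lower bounds, compositional attributes and faster estimators.

A convergence rate alone does not say how far apart two audit results must be before the difference can be trusted. That depends on the leading constant, which leads to our question:

> ***What is the best achievable estimation error for GDP, including its constant?***

There are two difficulties. GDP is not differentiable at a fair predictor, so efficiency theory does not apply. In addition, smoothness couples neighboring attribute values at all scales, so the problem does not split into independent scalar problems. We handle both by identifying which complex exponentials of the local average can be estimated within a given variance.

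Our contributions are the following:

- We prove that the normalized minimax error converges, and give a variational formula for the limit, for every smoothness and dimension.
- We construct an estimator that attains the limit with no condition on the attribute distribution. Discrete, continuous, mixed and compositional attributes are all covered.
- We prove a threshold for confidence intervals of fixed length. Just above the critical length, coverage tends to one. Just below it, worst-case coverage is asymptotically at most one half.

## 2 RELATED WORK

**Fairness with Continuous Attributes** Mary et al. (2019) measure bias by maximal correlation. GDP (Jiang et al., 2022) is the mean absolute deviation of the conditional mean prediction. Petrulionyte et al. (2026) optimize the variance of that conditional mean. We know of no published minimax analysis of GDP.

**Nonsmooth Functional Estimation** The closest results concern the $L_1$ norm of a $\beta$-smooth signal in univariate Gaussian white noise. Lepski et al. (1999) obtain root mean squared error $O((N\log N)^{-\beta/(2\beta+1)})$ on Hölder balls, with a logarithmic gap to their lower bound. Han et al. (2020) prove that this order is optimal on Besov balls with finite integrability index, and leave the Hölder case open. Neither paper identifies a constant. Cai & Low (2011) do find one, Bernstein's constant, for the $\ell_1$ norm of independent normal means in a fixed interval. There the coordinates are not linked by smoothness and the design is known. From these works we take the scheme of approximating the absolute value, estimating the approximant, and comparing two priors.

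**Duality and Complex Analysis** Our use of the minimax theorem to produce priors follows Polyanskiy & Wu (2019), who also evaluate such dual problems by complex analysis. Our estimator of an exponential is a Carleman formula with a quenching function (see Aizenberg, 1993). Pairing analytic discs with dual holomorphic maps is familiar from Lempert (1981). The new steps are the description of the estimable frequencies and the reduction from a Hölder ball under an arbitrary design to finite designs without loss in the constant.

## 3 THE MINIMAX CONSTANT

We observe $N$ independent copies of $(S,\hat Y)\in[0,1]^d\times[0,1]$, where $S$ is the sensitive attribute and $\hat Y$ is the prediction. With $m(s)=\mathbb E[\hat Y\mid S=s]$ and $m_{avg}=\mathbb E\hat Y$,
$$\Delta GDP=\mathbb E\,|m(S)-m_{avg}|.$$
For $\beta>0$ put $r=\lceil\beta\rceil-1$ and
$$[f]_\beta=\max_{|j|=r}\ \sup_{x\ne y}\frac{|\partial^jf(x)-\partial^jf(y)|}{|x-y|^{\beta-r}}.$$
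Let $\mathcal P(\beta,L)$ contain all laws for which $m$ has a $C^r$ version $[0,1]^d\to[0,1]$ with $[m]_\beta\le L$. The minimax error is
$$Err^*_N=\inf_{\hat\Delta}\ \sup_{\mathcal P(\beta,L)}\mathbb E\,|\hat\Delta-\Delta GDP|^2 .$$

**Designs** A *design* is a measure $\nu=\sum_{x\in X}w_x\delta_x$ with $X\subset\mathbb R^d$ finite and all $w_x>0$. Its mass is $|\nu|$. For $u,z\in\mathbb C^X$ write
$$\|z\|_\nu^2=\sum_x w_x|z_x|^2,\qquad \|z\|_{1,\nu}=\sum_x w_x|z_x|,\qquad u\cdot z=\sum_x u_xz_x .$$
Let $\mathcal F$ consist of the functions $f\in C^r(\mathbb R^d)$ that vanish outside $(0,1)^d$ and satisfy
$$[f]_\beta\le1,\qquad |\partial^jf(x)|\le\tfrac12\big(2\operatorname{dist}(x,\partial[0,1]^d)\big)^{\beta-r}\quad(|j|=r).$$
By the last condition and concavity, placing members of $\mathcal F$ on distinct lattice cubes gives a function with seminorm at most one. For a design in $(0,1)^d$, the set $K_\nu=\{f|_X:f\in\mathcal F\}$ is a compact, convex, symmetric neighborhood of $0$.

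**Frequencies** Let $K\subset\mathbb R^X$ be compact, convex and symmetric. Let $\mathcal A(K)$ be the set of odd maps $\phi$ into $\mathbb C^X$ that are holomorphic near the closed unit disc and satisfy $\phi([-1,1])\subset K$. With distances measured in $\|\cdot\|_\nu$, define
$$J_K(\phi)=\frac14\int_0^\pi\operatorname{dist}(\phi(e^{it}),K)^2\sin t\,dt,$$
$$\Omega_\nu(K)=\Big\{u\in\mathbb R^X:\ \frac\pi4|u\cdot\phi'(0)|\le1+J_K(\phi)\ \text{ for all }\phi\in\mathcal A(K)\Big\}.$$

**The Constant** The *spectrum* of a continuous function of polynomial growth is the support of its Fourier transform, normalized so that $g\mapsto e^{iu\cdot g}$ has spectrum $\{u\}$. Set
$$A(\nu)=\inf_{\operatorname{spec}G\subset\Omega_\nu(K_\nu)}\ \sup_{g\in\mathbb R^X}\big|G(g)-\|g\|_{1,\nu}\big|,$$
$$\kappa=\kappa_{\beta,d}=\sup_\nu\frac{A(\nu)}{|\nu|^{1-\alpha}},\qquad \alpha=\frac{\beta}{2\beta+d},\tag{1}$$
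where $\nu$ ranges over designs in $(0,1)^d$.

**Theorem 1** (Nondegeneracy of the Constant). *For all $\beta>0$ and $d\ge1$ we have $0<\kappa_{\beta,d}<\infty$. Moreover, $\kappa_{1,1}>0.133$.*

Appendix A contains the proof.

## 4 GDP ESTIMATION

**Band-Limited GDP Estimation** The estimator has three stages.

1. A small part of the data is used to form groups on which $m$ is nearly constant. Given the group sizes, the design is known.
2. On each small block of attribute values, the weighted $\ell_1$ norm is replaced by a mixture of near-optimal approximants from (1).
3. Each approximant is localized around a pilot estimate and written as a Fourier integral. Each exponential in the integral is estimated by a contour integral of products of observations.

**Estimation Error Analysis** Define
$$\ell_N=\big(\tfrac12-\alpha\big)\log N,\qquad \psi_N=L^{1-2\alpha}\,(4N)^{-\alpha}\,\ell_N^{\,\alpha-1}.$$

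**Theorem 2** (Exact Estimation Error). *For all $\beta,L>0$ and $d\ge1$,*
$$Err_N^*=(1+o(1))\,\kappa^2\psi_N^2 .$$
*More precisely:*

*(a) There are estimators $\hat\Delta_N$ such that*
$$\sup_{\mathcal P(\beta,L)}\mathbb E\big[(|\hat\Delta_N-\Delta GDP|-\kappa\psi_N)_+^2\big]=o(\psi_N^2).$$

*(b) Let $0<c<\kappa$. Every sequence of estimators satisfies*
$$\sup_{\mathcal P(\beta,L)}\mathbb P\big(|\hat\Delta_N-\Delta GDP|> c\psi_N\big)\ge\tfrac12-o(1),$$
$$\sup_{\mathcal P(\beta,L)}\mathbb E|\hat\Delta_N-\Delta GDP|^2\ge(c^2-o(1))\psi_N^2 .$$
*This remains true if $m$ must be $C^\infty$ and $S$ must have a positive $C^\infty$ density.*

The proof is in Appendix B. For (b), we show that the rescaled mean of any block estimator with controlled variance and bias has a limit point with spectrum in $\Omega_\nu(K_\nu)$. For (a), we show that these frequencies can be estimated, and that an arbitrary design is asymptotically no harder than a mixture of designs with boundedly many points.

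**Comparison with Histogram and Kernel Estimation** For one attribute, Theorem 2 reads as follows.

| Assumption | Jiang et al. (2022), with a regular density | Minimax error, arbitrary attribute law |
|---|---|---|
| $m$ is $L$-Lipschitz | $O(N^{-2/3})$ | $\sim\kappa_{1,1}^2\,(9L)^{2/3}N^{-2/3}(\log N)^{-4/3}$ |
| $m'$ is $L$-Lipschitz | $O(N^{-4/5})$ | $\sim\kappa_{2,1}^2\,L^{2/5}(4N)^{-4/5}(\tfrac1{10}\log N)^{-6/5}$ |

In particular, no estimator has error $O(N^{-4/5})$ uniformly under a Lipschitz bound alone.

**Certifying and Ranking Predictors** Fix $\varepsilon\in(0,1)$. By (a), the interval $\hat\Delta_N\pm(1+\varepsilon)\kappa\psi_N$ has coverage tending to one, uniformly over the class. Two predictors whose GDP values differ by more than its length are therefore ranked correctly with probability tending to one. By (b), an interval of half-length $(1-\varepsilon)\kappa\psi_N$ has worst-case coverage at most $\frac12+o(1)$.

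## 5 CONCLUSION

We have determined the minimax error of GDP estimation up to a factor $1+o(1)$, for all Hölder classes and all dimensions. The constant is a worst case over attribute distributions. It is characterized by (1), and we have no closed form for it. The optimal estimator uses $\beta$ and $L$, and its guarantee is asymptotic. We make no claim about its running time or its accuracy at moderate sample sizes.

## A PROOF OF THEOREM 1

Throughout the appendices, $\varepsilon\in(0,1/4]$ and $p=\binom{r+d}{d}$. Constants $C$ do not depend on $N$, $\ell$ or $\varepsilon$, while $C_\varepsilon$ may depend on $\varepsilon$.

The uniform distance on $\mathbb R$ from $|x|$ to the entire functions of exponential type at most $t$ is $B_*/t$ (Bernstein, 1938), where $B_*=0.28016\ldots$ (Varga & Carpenter, 1987).

Let $\nu$ be one atom of weight $w$ at the center of the cube, so that $K_\nu=[-b,b]$ with $b>0$. The map $\phi(\zeta)=b\zeta$ has $J_{K_\nu}(\phi)=wb^2/3$. Hence $\Omega_\nu(K_\nu)\subset[-t,t]$ with $t=4(1+wb^2/3)/(\pi b)$, and $A(\nu)\ge wB_*/t>0$. For $\beta=d=1$ we have $b=1/2$, and $w=6$ gives $\kappa\ge6^{1/3}\pi B_*/12>0.133$.

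Appendix B.1 shows that $\liminf Err_N^*/\psi_N^2\ge\kappa^2$, whether or not $\kappa$ is finite. The upper bound in Appendix B.2 uses $\kappa$ only through Lemma 6, and Step 1 of that lemma's proof establishes it with some finite constant in place of $\kappa$. Thus $\limsup Err_N^*/\psi_N^2<\infty$, and so $\kappa<\infty$. ∎

## B PROOF OF THEOREM 2

The three lemmas stated in this appendix are proved in Appendix C.

### B.1 PROOF FOR THE LOWER BOUND

**Lemma 1.** *Fix a design $\nu$ in $(0,1)^d$ and a number $b$. Suppose that, along a sequence $\ell\to\infty$, real polynomials $F_\ell$ satisfy*
$$\big|F_\ell(\theta)-\ell\|\theta\|_{1,\nu}\big|\le b\quad(\theta\in K_\nu),\qquad |F_\ell(z)|\le Ce^{\ell+\ell\operatorname{dist}(z,K_\nu)^2/2}\quad(z\in\mathbb C^X).$$
*Then $A(\nu)\le b$.*

Fix $\nu$ and $\varepsilon$. Put $K=K_\nu$, $\ell=(1+\varepsilon)\ell_N$ and $\Psi(\theta)=\ell\|\theta\|_{1,\nu}$. Choose $h$ with $1/h$ an integer so that $a=Lh^\beta$ satisfies
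$$4a^2Nh^d\sim(1-2\varepsilon)|\nu|\ell.\tag{2}$$

**One block.** For $\theta\in K$, let $P_\theta$ be the law of independent Bernoulli variables, of which $n_x=\lfloor(1-\varepsilon)\ell w_x/(4a^2)\rfloor$ have mean $\frac12+a\theta_x$ for each $x\in X$. Writing osc for maximum minus minimum, define
$$B_N=\inf_T\Big\{\tfrac12\operatorname*{osc}_{\theta\in K}\big(\Psi(\theta)-\mathbb E_\theta T\big)+e^{-\ell}\max_{\theta\in K}(\mathbb E_\theta T^2)^{1/2}\Big\}.$$
We claim that $\liminf B_N\ge A(\nu)$.

Suppose that $B_N<b$ along a subsequence, and take $T$ with objective below $b$. Add a constant to $T$ so that $|\Psi-\mathbb E_\theta T|\le b$ on $K$. Since $\Psi(0)=0$, this constant has modulus at most $b+be^\ell$, so now $(\mathbb E_\theta T^2)^{1/2}\le3be^\ell$. The mean $F_\ell(\theta)=\mathbb E_\theta T$ is a polynomial. For complex $z$, any $\theta\in K$ and large $N$, Cauchy–Schwarz gives
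$$|F_\ell(z)|\le3be^\ell\prod_x\Big(1+\frac{a^2|z_x-\theta_x|^2}{1/4-a^2\theta_x^2}\Big)^{n_x/2}\le3b\,e^{\ell+\ell\|z-\theta\|_\nu^2/2}.$$
Lemma 1 yields $A(\nu)\le b$, which proves the claim.

**Two priors.** The objective defining $B_N$ is the maximum, over priors $\pi_0,\pi_1,\pi$ on $K$, of
$$\tfrac12\int(\Psi-\mathbb E_\theta T)\,d(\pi_1-\pi_0)+e^{-\ell}(\mathbb E_\pi T^2)^{1/2}.$$
This is convex in $T$, and concave and weakly continuous in the priors. By the minimax theorem, some triple has infimum over $T$ equal to $B_N$. Scaling $T$ shows that this triple satisfies
$$\int\Psi\,d(\pi_1-\pi_0)=2B_N,\qquad|\mathbb E_{\pi_1}T-\mathbb E_{\pi_0}T|\le2e^{-\ell}(\mathbb E_\pi T^2)^{1/2}\quad\text{for all }T.$$
Replace $\pi_i$ by $(1-\varepsilon)\pi_i+\varepsilon\pi$. The gap in $\Psi$ becomes $2(1-\varepsilon)B_N$, and $\chi^2(P_{\pi_1}\|P_{\pi_0})\le4e^{-2\ell}/\varepsilon$. Then symmetrize both priors under $\theta\mapsto-\theta$. The gap is unchanged. The $\chi^2$ bound persists by joint convexity, because this reflection flips all the Bernoulli variables.

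**Many blocks.** Tile $[0,1]^d$ by cubes of side $h$, and let the law of $S$ on each cube be a rescaled copy of $h^d\nu/|\nu|$. Independently for each cube, with corner $s_0$, draw $\theta\sim\pi_i$, extend it to $f\in\mathcal F$, and set $m(s)=\frac12+af((s-s_0)/h)$. Let $\hat Y$ be Bernoulli with mean $m(S)$. For large $N$ these laws belong to $\mathcal P(\beta,L)$.

By (2) and a Chernoff bound, with probability tending to one no copy of any atom $x$ receives more than $n_x$ samples. The data can then be simulated from $h^{-d}$ independent block experiments. Since $h^{-d}e^{-2\ell}\to0$, the two mixture laws of the data have total variation distance $o(1)$.

By symmetry of the priors, $m_{avg}=\frac12+O_P(ah^{d/2})$. Therefore, under prior $i$,
$$\Delta GDP=\frac{a}{\ell|\nu|}\int\Psi\,d\pi_i+O_P(ah^{d/2}).$$
The remainder is $o_P(\psi_N)$. By (2), the two centers are eventually at least $2(1-C\varepsilon)A(\nu)|\nu|^{\alpha-1}\psi_N$ apart.

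Given $c<\kappa$, we can thus choose $\nu$, $\varepsilon$ and a coupling such that, with probability $1-o(1)$, the two samples coincide and the two GDP values $\Delta_0,\Delta_1$ differ by more than $2c\psi_N$. On this event any estimate $t$ is farther than $c\psi_N$ from one of them, and $(t-\Delta_0)^2+(t-\Delta_1)^2\ge2c^2\psi_N^2$. Both inequalities in (b) follow.

Finally, mollify $m$ and the law of $S$ at a sufficiently small scale depending on $N$, and mix in the uniform law with weight $N^{-2}$. This preserves $[m]_\beta\le L$ and changes GDP by $o(1/N)$. The new sample is within $o(1)$ in total variation of a fixed randomization of the old one. This proves the last assertion of (b). ∎

### B.2 PROOF FOR THE UPPER BOUND

Now put $\ell=(1-\varepsilon)\ell_N$, and let $W$ be the integer in Lemma 3 below. Choose $h$ with $1/h$ a multiple of $W$ so that $a=Lh^\beta$ satisfies $4a^2Nh^d\sim\ell$. Then, for large $N$,
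$$a/\ell\le(1+C\varepsilon)\psi_N,\qquad a=N^{-\alpha+o(1)},\qquad h^{-d}=e^{(2+o(1))\ell_N}.$$
Let $\gamma=\alpha/(p+3)$.

**Lemma 2.** *For large $N$, from $\lfloor N/\log N\rfloor$ samples one can construct disjoint subsets of $[0,1]^d$, called groups, such that the following holds uniformly over $\mathcal P(\beta,L)$. The expected probability that a fresh $S$ lies in no group is at most $N^{-\gamma}$. With probability at least $1-N^{-2}$, there are at most $N^{1-2\gamma}$ groups and $m$ oscillates by at most $a\ell^{-2}/2$ on each.*

**Lemma 3.** *For each $\varepsilon$ there is an integer $W$ such that the following holds for all large $\ell$. Let $v>0$, $\mu\in\mathbb R$ and a design $\nu$ in $[0,W)^d$ with $|\nu|\le W^d/\varepsilon$ be given. Independently at each $x\in X$, observe two independent samples, of Poisson sizes with means $\ell vw_x$ and $vw_x$, from a law with mean $\theta_x$ and second moment at most $v$. There is an estimator $T$ such that*
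$$\big|\mathbb ET-\ell\|\theta-\mu\|_{1,\nu}\big|\le(\kappa+C\varepsilon)\big((1-\alpha)|\nu|+\alpha W^d\big),\qquad \operatorname{Var}T\le e^{(2+\varepsilon)\ell}$$
*whenever $\max_x|\theta_x-f(x)|\le\ell^{-2}$ for some $f$ on $[0,W]^d$ with $[f]_\beta\le1$.*

Use $\lfloor N/\log N\rfloor$ samples to form the groups and an average prediction $\hat m_{avg}$. Let $N'\sim N$ be the number of remaining samples. We clip the final estimate to $[0,1]$, so events of probability $O(N^{-2})$ can be ignored. Up to mean squared error $O(\log N/N)=o(\psi_N^2)$, the target equals
$$\frac1{N'}\sum_{i=1}^{N'}|m(S_i)-\hat m_{avg}|.\tag{3}$$

**Sparse samples.** Call a sample *sparse* if it lies in no group, or in a group with fewer than $N^\gamma$ samples. On the event of Lemma 2, their number $N_0$ has expectation at most $2N^{1-\gamma}$. On each grid cube of side $h$, fit a polynomial of degree at most $r$ to the sparse samples by least squares, and substitute the fitted values into their terms of (3).

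Given the attributes, the expected sum of squared fitting errors is at most $C(Na^2+h^{-d})\le CNa^2$. By Cauchy–Schwarz, the resulting mean squared error is at most $Ca^2\,\mathbb EN_0/N=o(\psi_N^2)$.

**Remaining samples.** Condition on the group labels. The $n_c\ge N^\gamma$ predictions in a remaining group $c$ are i.i.d., with some mean $m_c$. Replacing $m(S_i)$ by $m_c$ in (3) costs at most $a\ell^{-2}=o(\psi_N)$.

Represent each group by a point $s_c$ in it, moved if necessary to distinct points of a fixed, sufficiently fine grid in $[0,1)^d$. Only finitely many designs can then occur for each $N$, so all choices below are measurable. Rescale predictions to $Z=(\hat Y-\frac12)/a$, and set
$$v=\frac1{4a^2},\qquad\nu=\sum_c\frac{(1-\varepsilon)n_c}{\ell v}\,\delta_{s_c/h},\qquad\theta_c=\frac{m_c-1/2}{a},\qquad\mu=\frac{\hat m_{avg}-1/2}{a}.$$
Then $Z^2\le v$ and $|\nu|\le h^{-d}$. The smoothness condition of Lemma 3 holds with $f(x)=(m(hx)-\frac12)/a$. The required Poisson samples have total mean $(1-\varepsilon)(1+1/\ell)n_c$ in group $c$, so they can all be drawn from the data except with probability $o(N^{-2})$. It remains to estimate
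$$\frac{av}{(1-\varepsilon)N'}\cdot\ell\|\theta-\mu\|_{1,\nu},\qquad\text{where }\ \frac{av}{N'}\sim\frac a\ell h^d.\tag{4}$$

Tile $[0,1/h)^d$ by blocks of side $W$. Split the design on each block $Q$ into $\lceil\varepsilon\nu(Q)/W^d\rceil$ equal copies, with independent data obtained by Poisson thinning. There are at most $(1+\varepsilon)h^{-d}W^{-d}$ copies in total. Apply Lemma 3 to each and add the estimates. The sum has bias at most $(\kappa+C\varepsilon)h^{-d}$, and variance at most $2h^{-d}e^{(2+\varepsilon)\ell}=o(h^{-2d})$.

By (4), the total estimation error is at most $(\kappa+C\varepsilon)\psi_N$ plus a term with second moment $o(\psi_N^2)$, uniformly over the class. Letting $\varepsilon\to0$ sufficiently slowly proves (a). Together, (a) and (b) give the asymptotics of $Err_N^*$. ∎

## C PROOF OF LEMMAS

### C.1 FACTS ABOUT THE HALF-DISC

Let $\mathbb D^+$ be the upper half of the unit disc. Its boundary consists of the *diameter* and the *arc*. By the reflected Poisson kernel, harmonic measure from $\zeta$ is given on the arc by
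$$d\omega_\zeta=\frac2\pi\sum_{j\ge1}\operatorname{Im}(\zeta^j)\sin(jt)\,dt=(1+O(|\zeta|))\,\frac2\pi\operatorname{Im}\zeta\,\sin t\,dt,\tag{5}$$
where the second form holds for $|\zeta|\le1/2$.

Suppose $\phi$ is the harmonic extension of its boundary values, and these lie in $K$ on the diameter. Jensen's inequality gives
$$\operatorname{dist}(\phi(\zeta),K)^2\le\int_{\rm arc}\operatorname{dist}(\phi,K)^2\,d\omega_\zeta.\tag{6}$$
Integrate (6) at $\zeta=\rho e^{it}$ against $\sin t$ and use (5). This gives the first inequality below. The second follows from $\rho K\subset K$:
$$J_K(\phi(\rho\,\cdot))\le J_K(\phi),\qquad J_K(\rho\phi)\le\rho^2J_K(\phi)\qquad(0<\rho<1).\tag{7}$$

For $\phi\in\mathcal A(K)$, the $j$-th Taylor coefficient is $\frac2\pi\int_0^\pi\operatorname{Im}\phi(e^{it})\sin(jt)\,dt$. Since $|\sin jt|\le j\sin t$ and $\|\operatorname{Im}\phi\|_\nu\le\operatorname{dist}(\phi,K)$, its norm is at most $2j\sqrt{J_K(\phi)}$. Hence
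$$\|\phi(\zeta)\|_\nu\le\frac{2|\zeta|}{(1-|\zeta|)^2}\sqrt{J_K(\phi)}.\tag{8}$$

We also use the two-constants theorem. If a vector-valued holomorphic function has norm at most $M_0$ on the diameter and $M_1$ on the arc, then its norm at $\zeta$ is at most $M_0^{1-q}M_1^{q}$, where $q=\omega_\zeta(\text{arc})$. The same holds on dilated and reflected half-discs.

### C.2 PROOF OF LEMMA 1

Write $K=K_\nu$ and $G_\ell(g)=F_\ell(g/\ell)$. Take $\phi\in\mathcal A(K)$, $\rho\in(0,1)$ and a real $g$ with $g/\ell\in(1-\rho)K$. The curve $g/\ell+\rho\phi$ maps the diameter into $K$, and is nowhere farther from $K$ than $\phi$ is.

The function $F_\ell(g/\ell+\rho\phi(\zeta))/(\ell\zeta+i)$ is bounded by $C_\phi(1+|g|)$ on the diameter. On the arc it is bounded by $Ce^{\ell+\ell\operatorname{dist}(\phi,K)^2/2}$. Subharmonicity of its log-modulus and (5) give, for $\operatorname{Im}z\ge0$ and $|z|\le\ell/2$,
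$$|G_\ell(g+\rho\ell\phi(z/\ell))|\le C_\phi(1+|g|)\,|z+i|\exp\Big\{\Big(1+\frac{C|z|}\ell\Big)\frac4\pi(1+J_K(\phi))\operatorname{Im}z\Big\}.$$

First take $\phi(\zeta)=\zeta y$ with $y\in K$. The constants are uniform in $y$, and $K$ is a neighborhood of $0$, so the $G_\ell$ are locally bounded on $\mathbb C^X$. A subsequence converges locally uniformly to an entire function $G$, with $|G-\|\cdot\|_{1,\nu}|\le b$ on $\mathbb R^X$.

For general $\phi$, passing to the limit and using conjugation gives
$$|G(g+z\rho\phi'(0))|\le C_\phi(1+|g|)(1+|z|)\,e^{\frac4\pi(1+J_K(\phi))|\operatorname{Im}z|}\qquad(g\in\mathbb R^X,\ z\in\mathbb C).$$
Apply the Paley–Wiener–Schwartz theorem on lines parallel to $\phi'(0)$. The spectrum of $G$ lies in $\{u:\frac\pi4\rho|u\cdot\phi'(0)|\le1+J_K(\phi)\}$. Intersecting over $\rho$ and $\phi$ gives $\operatorname{spec}G\subset\Omega_\nu(K)$. ∎

### C.3 PROOF OF LEMMA 2

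Let $n=\lfloor N/\log N\rfloor$. For a grid cube $I$ of side $h$ containing $n_I$ samples, put $b_I=(n_I+a^{-2}\log N)^{1/2}$. For polynomials $R$ of degree at most $r$, put $\|R\|_I^2=\sum_{S_i\in I}R(S_i)^2$. *Retain* $s\in I$ if $|R(s)|\le N^\gamma\|R\|_I/b_I$ for all such $R$.

Add a fresh point to the sample. Call one of the $n+1$ points *bad* if it is not retained relative to the other $n$. In a cube containing $n_I+1$ of the points, a bad point has regression leverage greater than $(1+b_I^2N^{-2\gamma})^{-1}$. The leverages in a cube sum to at most $p$. So the number of bad points is at most
$$p\sum_I(1+b_I^2N^{-2\gamma})\le CN^{1-2\gamma}.$$
By exchangeability, the fresh point fails to be retained with probability at most $CN^{1-2\gamma}/n\le N^{-\gamma}$.

Let $P_I$ be the degree $r$ Taylor polynomial of $m$ at the center of $I$, and let $\hat P_I$ be a least squares fit. On $I$ we have $|m-P_I|\le Ca$, and the increments of $m-P_I$ are at most $Ca(|s-s'|/h)^{\min(\beta,1)}$. Apply Hoeffding's inequality to the at most $p$ coordinates of the projected noise. With probability at least $1-N^{-2}$,
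$$\|\hat P_I-P_I\|_I\le Cab_I\quad\text{for all }I.\tag{9}$$

Choose an orthonormal basis $(R_j)$ modulo the null space of $\|\cdot\|_I$, and put $\xi(s)=(b_IR_j(s))_j$. At retained points, null polynomials vanish and $|\xi_j|\le N^\gamma$. Under (9), the increments of $\hat P_I-P_I$ between retained points are therefore at most $Ca|\xi(s)-\xi(s')|$. Also $|\hat P_I|\le1+CaN^\gamma\le2$ at these points.

Group the retained points of $I$ by rounding the vector $(s/h,\ \xi(s),\ \hat P_I(s)/a)$ to a grid of mesh $\ell^{-3/\min(\beta,1)}$. Under (9), $m$ oscillates by at most $Ca\ell^{-3}$ on each group. The number of groups is at most $h^{-d}a^{-1}N^{p\gamma+o(1)}=N^{1-3\gamma+o(1)}$. ∎

### C.4 AUXILIARY LEMMAS FOR LEMMA 3

Work in the setting of Lemma 3. Let $\Theta$ be the set of $\theta\in\mathbb R^X$ that satisfy its smoothness condition and $\max_x|\theta_x|\le\sqrt v$. This set is compact, convex and symmetric. Put
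$$\tau=\ell^{-1/2},\qquad J=J_\Theta,\qquad\mathcal A_1=\{\phi\in\mathcal A(\Theta):J(\phi)\le1\}.$$
All bounds below are uniform in $\nu$, $v$ and $\mu$.

**Lemma 4** (Estimating an exponential). *Suppose $u\in\mathbb R^X$ satisfies $\frac\pi{4\tau}|u\cdot\phi(i\tau)|\le1+J(\phi)$ for all $\phi\in\mathcal A_1$. For large $\ell$ there is a statistic $T_u$ of the first Poisson samples such that, for all $\theta\in\Theta$,*
$$|\mathbb ET_u-e^{i\ell u\cdot\theta}|\le e^{-\ell^{1/4}},\qquad(\mathbb E|T_u|^2)^{1/2}\le e^{\ell+\ell^{3/4}}.$$

*Proof.* Let $Z_{x,j}$ denote the observations in the first sample at $x$. For $\eta\in\mathbb C^X$ put
$$M_\eta=\prod_x\prod_j\Big(1+\frac{\eta_xZ_{x,j}}{vw_x}\Big),\qquad\|\eta\|_*^2=\sum_x\frac{|\eta_x|^2}{w_x}.$$
The Poisson generating function gives
$$\mathbb EM_\eta=e^{\ell\eta\cdot\theta},\qquad(\mathbb E|M_\eta|^2)^{1/2}\le e^{\ell(\operatorname{Re}\eta\cdot\theta+\|\eta\|_*^2/2)}.\tag{10}$$

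Let $\omega=\omega_{i\tau}$. Transport the Hardy space of the disc to $\mathbb D^+$ by a conformal map sending $0$ to $i\tau$, and call the result $H^2\subset L^2(\omega;\mathbb C^X)$. With $h_\Theta$ the support function of $\Theta$, define the continuous convex functional
$$\Phi(\eta)=\int h_\Theta(\operatorname{Re}\eta)\,d\omega+\frac12\int_{\rm arc}\|\eta\|_*^2\,d\omega .$$
Use the pairing $\operatorname{Re}\int\eta\cdot\phi\,d\omega$. The annihilator of $\{\eta\in H^2:\eta(i\tau)=0\}$ is $H^2$. The conjugate $\Phi^*(\phi)$ equals $\frac12\int_{\rm arc}\operatorname{dist}(\phi,\Theta)^2d\omega$ if $\phi\in\Theta$ almost everywhere on the diameter, and is infinite otherwise. Fenchel duality gives
$$\inf_{\eta\in H^2,\ \eta(i\tau)=iu}\Phi(\eta)=\sup_{\phi\in H^2}\big\{-u\cdot\operatorname{Im}\phi(i\tau)-\Phi^*(\phi)\big\}.\tag{11}$$

Take $\phi\in H^2$ with $\Phi^*(\phi)<\infty$. By (6) and Schwarz reflection, it extends to the disc and maps $(-1,1)$ into $\Theta$. For $\rho<1$, the odd part of $\phi(\rho\,\cdot)$ lies in $\mathcal A(\Theta)$. By (7) and convexity its cost is at most $J(\phi)$, and its value at $i\tau$ is $i\operatorname{Im}\phi(i\rho\tau)$. Apply the hypothesis to it, first dividing by $\sqrt{J(\phi)}$ if $J(\phi)>1$, and let $\rho\to1$. We obtain
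$$\frac\pi{4\tau}|u\cdot\operatorname{Im}\phi(i\tau)|\le\begin{cases}1+J(\phi),&J(\phi)\le1,\\2\sqrt{J(\phi)},&J(\phi)>1.\end{cases}$$
By (5), $\Phi^*(\phi)\ge\frac{4\tau}\pi(1-C\tau)J(\phi)$. So (11) is at most $\frac{4\tau}\pi(1+C\tau)$. By density, after enlarging $C$, there is a bounded holomorphic $\eta$ with $\eta(i\tau)=iu$ and $\Phi(\eta)\le\frac{4\tau}\pi(1+C\tau)$.

Put $c=1+\sqrt\tau$ and $q=c\,\omega(\text{arc})-\Phi(\eta)$. By (5), $q\ge\tau^{3/2}$ for large $\ell$. The bounded boundary function
$$y=h_\Theta(\operatorname{Re}\eta)+\big(\tfrac12\|\eta\|_*^2-c\big)\mathbf 1_{\rm arc}+q$$
has $\omega$-mean zero. Hence there is a bounded outer function $O$ with $|O|=e^{-\ell y}$ on the boundary and $O(i\tau)=1$. Define
$$T_u=\int_{\rm arc}O(\zeta)\,M_{\eta(\zeta)}\,d\omega(\zeta).$$
The mean value property gives $e^{i\ell u\cdot\theta}=\int Oe^{\ell\eta\cdot\theta}d\omega$. On the diameter the integrand has modulus at most $e^{-\ell q}\le e^{-\ell^{1/4}}$, which bounds the bias. On the arc, (10) gives $|O|\,(\mathbb E|M_\eta|^2)^{1/2}\le e^{c\ell}$, which bounds the second moment. ∎

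Next we control point values at all scales. Let $\Pi_k$ be the orthogonal projection in $L^2(\nu)$ onto the functions that are polynomials of degree at most $r$ on each dyadic cube of side $2^{-k}$. Let $I_k(x)$ be the cube containing $x$, and let $\lambda_k(x)$ be the squared norm of the functional $z\mapsto(\Pi_kz)_x$. Then
$$|(\Pi_kz)_x|\le\lambda_k(x)^{1/2}\|z\mathbf 1_{I_k(x)}\|_\nu,\qquad\int_{I_k(x)}\lambda_k\,d\nu\le p,\tag{12}$$
because the integral is the trace of a projection. Let $k_1$ be the largest integer with $2^{-k_1\beta}\ge\ell^{-2}$, and put
$$\bar\Pi=\Pi_{k_1},\qquad V=|\nu|+W^d,\qquad\Lambda_j(x)^2=1+\lambda_j(x)\big(\nu(I_j(x))+2^{-jd}\big).$$

**Lemma 5** (Multiscale envelope). *Let $E_k=C_0\sum_{j\ge k}(j+1)2^{-j\beta}\Lambda_j$, with $C_0=C_0(\beta,d)\ge1$ sufficiently large. Then $\|E_k\|_\nu\le C(k+1)2^{-k\beta}\sqrt V$. For large $\ell$, $0\le k\le k_1$, $\theta\in\Theta$ and $\phi\in\mathcal A_1$, we have pointwise on $X$*
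$$|\Pi_k\theta-\theta|\le E_k,\qquad|(\bar\Pi-\Pi_k)\phi(i\tau)|\le\tau E_k .$$

*Proof.* By (12), $\|\Lambda_j\|_\nu^2\le CV$, which gives the norm bound. For $j\le k_1$, each $\theta\in\Theta$ is within $C2^{-j\beta}$ of a polynomial on every cube of side $2^{-j}$. So (12) gives $|\Pi_j\theta-\theta|\le C2^{-j\beta}\Lambda_j$.

Fix $x$ and $j<k_1$. Put $F(\zeta)=((\Pi_{j+1}-\Pi_j)\phi(\zeta))_x$ and $M=2^{-j\beta}(\Lambda_j+\Lambda_{j+1})(x)$. Then $|F|\le CM$ on $[-1,1]$. By (8) and (12), $|F|\le CM2^{j(\beta+d/2)}$ for $|\zeta|\le1/2$. The two-constants theorem gives $|F|\le CM$ for $|\zeta|\le1/(4(j+1))$. This disc contains $i\tau$, because $k_1=O(\log\ell)$. Since $F(0)=0$, Schwarz's lemma gives $|F(i\tau)|\le C(j+1)M\tau$. Sum over $j$. ∎

For an integer $k_0=k_0(\varepsilon)$ chosen below, let $U=8\sqrt{\lambda_{k_0}}+E_{k_0}$. By (8), (12) and Lemma 5,
$$|\bar\Pi\phi(i\tau)|\le\tau U\qquad(\phi\in\mathcal A_1).\tag{13}$$

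**Lemma 6** (Reduction to small designs). *One can choose $k_0$ and $W$, depending on $\varepsilon$, such that for large $\ell$ the following holds. Every design as in Lemma 3 is a finite combination $\nu=\sum_P\pi_P\nu_P$, with $\pi_P\ge0$, of designs on at most $C_\varepsilon$ points. Each piece $\nu_P$ has a function $G_P$ of its coordinates, and:*

*(i) the errors $e_P=\sup|G_P-\|\cdot\|_{1,\nu_P}|$ satisfy*
$$\sum_P\pi_Pe_P\le(\kappa+C\varepsilon)\big((1-\alpha)|\nu|+\alpha W^d\big);$$

*(ii) every $u\in\operatorname{spec}G_P$, extended by zero to $X$, satisfies $\max_x|u_x|U(x)\le C_\varepsilon$ and*
$$\frac\pi{4\tau}|u\cdot\bar\Pi\phi(i\tau)|\le(1-\varepsilon/2)(1+J(\phi))\qquad(\phi\in\mathcal A_1).$$

*Proof.* **Step 1: single points.** By Bernstein's theorem there is $G_1$ with spectrum in $[-1,1]$ and $\big|G_1(t)-|t|\big|\le1$. Any atom $w_x\delta_x$ can serve as a piece, with the function $2w_xU(x)\,G_1(g/(2U(x)))$. Property (ii) follows from (13). Treating a set $X'$ in this way contributes at most
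$$2\int_{X'}U\,d\nu\le C\big(2^{k_0d}\,\nu(X')\,\mathsf n(X')\big)^{1/2}+C(k_0+1)2^{-k_0\beta}V$$
to (i), where $\mathsf n(X')$ counts the unit cubes meeting $X'$. Taking $W=1$, $k_0=0$ and $X'=X$ proves the lemma with a finite constant in place of $\kappa$, as used in Appendix A. From now on we may therefore assume $\kappa<\infty$.

Choose $k_0$ with $(k_0+1)2^{-k_0\beta}\le\varepsilon$, and put $\delta=\varepsilon^22^{-k_0d}$. Call a set *negligible* if its mass is at most $C\delta V$, or if it meets at most $C\delta W^d$ unit cubes. Such a set contributes at most $C\varepsilon V$ when treated point by point. We will set aside four negligible sets.

**Step 2: cubes on which functions can be cut off.** Put $R=8/\varepsilon^2$. Fix a smooth $\chi$ with values in $[0,1]$, compactly supported in $(0,1)^d$ and equal to one on $[\delta,1-\delta]^d$. Choose an integer $n\ge1/\delta$ with the following property:

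> If $[f]_\beta\le1$ on the unit cube, and $|f|\le n^{-\beta}(R\delta^{-1/2}+1)$ somewhere in each of its $n^d$ subcubes, then $\|f\|_{C^r}\le1$ and $\chi f\in(1+\varepsilon/2)\mathcal F$.

To see that $n$ exists, take such functions $f_n$ with $n\to\infty$. By Arzelà–Ascoli, the functions $f_n/\max(1,\|f_n\|_{C^r})$ are precompact in $C^r$, and every limit point vanishes. So $\|f_n\|_{C^r}\to0$. Leibniz's rule gives $[\chi f_n]_\beta\le1+C_\chi\|f_n\|_{C^r}$. The boundary condition holds eventually because $\chi$ has compact support.

Let $W=n^q$, where $q$ is an integer with $(1-n^{-d})^q\le\delta$. A cube $I$ is *light* if $\nu(I)\le\delta\operatorname{vol}(I)$. A cube of side at least $n$ is *full* if none of its $n^d$ children is light.

Start from $[0,W)^d$. If the current cube is full, keep it. Otherwise set aside one light child and continue with the others, stopping at unit cubes. The light cubes set aside have total mass at most $\delta W^d$. At most $(n^d-1)^q\le\delta W^d$ unit cubes remain at the end. Both sets are negligible. So is the set of points lying in a kept cube within $\delta\sigma$ of its boundary, where $\sigma$ is the side of that cube.

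**Step 3: clusters.** Let $k$ be a large integer depending on $\varepsilon$, and put $b=k^{1+3/\beta}2^{-k}$. Take a grid of mesh $b$, shifted so that the mass within $b/k$ of its hyperplanes is at most $2d|\nu|/k$. Such a shift exists by averaging. Let $B(x)$ be the grid cube containing $x$.

Set aside the points near the hyperplanes, together with those violating one of
$$\nu(B(x))\lambda_k(x)\le k(2^kb)^d,\qquad E_k(x)\le k^22^{-k\beta},\qquad U(x)\le k.\tag{14}$$
By (12), $\int\nu(B(x))\lambda_k(x)\,d\nu\le C(2^kb)^d|\nu|$. Markov's inequality and Lemma 5 show that the mass set aside is at most $C_\varepsilon V/k$, where this constant does not depend on $k$. The set is negligible for large $k$.

Fix a kept cube $Q$ with corner $x_Q$ and side $\sigma$. The grid divides its surviving points into clusters $X_1,\dots,X_D$, with $D\le(W/b+2)^d$. Choose $t_j\in X_j$ independently with probabilities proportional to $\nu$, and put $\nu'=\sum_j\nu(X_j)\delta_{t_j}$. The average of $\nu'$ is the restriction of $\nu$ to the clusters. The realizations of $\nu'$, weighted by their probabilities, are our remaining pieces.

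Fix a realization, and let
$$K'=\big\{(\sigma^\beta f((t_j-x_Q)/\sigma))_j:f\in\mathcal F\big\},\qquad\Omega'=\Omega_{\nu'}(K').$$
Map $Q$ to the unit cube and multiply the weights by $\sigma^{2\beta}$, obtaining a design $\nu_0$. Then $\Omega'=\sigma^{-\beta}\Omega_{\nu_0}(K_{\nu_0})$. Take a near-optimal $G_0$ for $A(\nu_0)$ and put $G(g)=\sigma^{-\beta}G_0(\sigma^{-\beta}g)$. It has spectrum in $\Omega'$, and by (1) we can ensure
$$\sup|G-\|\cdot\|_{1,\nu'}|\le(1+\varepsilon)\kappa|\nu'|^{1-\alpha}\sigma^{d\alpha}\le(1+\varepsilon)\kappa\big((1-\alpha)|\nu'|+\alpha\sigma^d\big).$$
Set $G_P(g)=(1+4\varepsilon)\,G(g/(1+4\varepsilon))$. Summing over the disjoint kept cubes and the negligible sets proves (i).

The points $t_j$ are $2b/k$-separated and at distance at least $\delta\sigma$ from $\partial Q$. For large $k$, placing disjoint bumps at them shows that
$$[-\iota,\iota]^D\subset K',\qquad\iota=c_0(b/k)^\beta=c_0k^32^{-k\beta},\tag{15}$$
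with $c_0=c_0(\beta,d)>0$. Testing the definition of $\Omega'$ on the map $\zeta\mapsto\zeta\iota\operatorname{sign}(u)$ then gives
$$\sum_j|u_j|\le3/\iota\qquad(u\in\Omega').\tag{16}$$
With (14), this proves the first part of (ii).

**Step 4: transferring discs to the small design.** Take $\ell$ large enough that $k\le k_1$. Define the linear maps
$$\Gamma z=\big((\Pi_kz)_{t_j}\big)_j,\qquad\mathcal Ez=\sum_j\big((\Gamma z)_j-z\big)\mathbf 1_{X_j}.$$
The cubes $I_k(t_j)$ are distinct. So (12) and (14) give, for every complex $z$,
$$\|\mathcal Ez\|_\nu\le k^C\|z\|_\nu.\tag{17}$$
By the triangle inequality we also have $\|\Gamma z\|_{\nu'}\le\|z\|_\nu+\|\mathcal Ez\|_\nu$.

Now let $z\in\Theta$ with $\|z\|_\nu\le R$, and let $f$ be an associated Hölder function. Each child of $Q$ has mass above $\delta$, so it contains a point where $|f|\le R\delta^{-1/2}+1$. Step 2 therefore applies to $\sigma^{-\beta}f(x_Q+\sigma\,\cdot)$. It shows that $(f(t_j))_j\in(1+\varepsilon/2)K'$, and that $f$ oscillates by at most $C_Wb^{\min(\beta,1)}$ on each cluster. Lemma 5 and (14) give $|(\Gamma z)_j-f(t_j)|\le2k^22^{-k\beta}$. By (15), for large $k$,
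$$\Gamma z\in(1+\varepsilon)K',\qquad\|\mathcal Ez\|_\nu\le2^{-k\min(\beta,1)/2}.\tag{18}$$

Let $\phi\in\mathcal A_1$. By (8), $\|\phi(\zeta)\|_\nu\le R$ for $|\zeta|\le1-\varepsilon/2$. On this disc $\|\mathcal E\phi\|_\nu\le k^CR$ by (17), and on its real diameter the exponentially small bound (18) holds. Seen from $|\zeta|\le1-\varepsilon$, that diameter has harmonic measure bounded below in terms of $\varepsilon$. The two-constants theorem gives
$$\sup_{|\zeta|\le1-\varepsilon}\|\mathcal E\phi(\zeta)\|_\nu=o_k(1),$$
where $o_k(1)\to0$ as $k\to\infty$, uniformly in everything except $\varepsilon$.

For $|\zeta|=1-\varepsilon$, let $z$ be the point of $\Theta$ nearest to $\phi(\zeta)$. Since $0\in\Theta$, we have $\|z\|_\nu\le R$. So (18) applies to $z$, and
$$\operatorname{dist}\big(\Gamma\phi(\zeta),(1+\varepsilon)K'\big)\le\|\Gamma(\phi(\zeta)-z)\|_{\nu'}\le\operatorname{dist}(\phi(\zeta),\Theta)+o_k(1).$$
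By (18) and (7), the map $\zeta\mapsto\Gamma\phi((1-\varepsilon)\zeta)/(1+\varepsilon)$ belongs to $\mathcal A(K')$ and has cost at most $J(\phi)+o_k(1)$. Hence, for $u\in\Omega'$,
$$\frac\pi4|u\cdot\Gamma\phi'(0)|\le\frac{1+\varepsilon}{1-\varepsilon}\big(1+J(\phi)+o_k(1)\big).$$

**Step 5: restoring the fine scales.** Lemma 5, (14) and (16) give
$$\tau^{-1}|u\cdot(\bar\Pi-\Pi_k)\phi(i\tau)|\le C/k.$$
The bound on $E_k(t_j)$ in (14) implies $\lambda_k(t_j)\le k^22^{kd}$. So (8) and Cauchy's estimates give $\Gamma\phi(i\tau)=i\tau\Gamma\phi'(0)+O_k(\tau^2)$ in each coordinate. Fix $k$ large, and then take $\ell$ large. We obtain
$$\frac\pi{4\tau}|u\cdot\bar\Pi\phi(i\tau)|\le(1+3\varepsilon)(1+J(\phi))\qquad(u\in\Omega').$$
The spectrum of $G_P$ lies in $\Omega'/(1+4\varepsilon)$, and $(1+3\varepsilon)/(1+4\varepsilon)\le1-\varepsilon/2$. This proves (ii). ∎

### C.5 PROOF OF LEMMA 3

Put $g^*=\ell(\bar\Pi\theta-\mu)$. By Lemma 5, the target $\ell\|\theta-\mu\|_{1,\nu}$ differs by $o(1)$ from
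$$\|g^*\|_{1,\nu}=\sum_P\pi_P\|g^*\|_{1,\nu_P}.$$

**Pilot.** Let $\hat\theta_x$ be the sum of the second sample at $x$, divided by $vw_x$. These estimates are independent and unbiased, with variance at most $1/w_x$. Put $\tilde g=\ell(\Pi_{k_0}\hat\theta-\mu)$. The variance of $(\Pi_{k_0}\hat\theta)_x$ is at most $\lambda_{k_0}(x)$, so Lemma 5 gives
$$\mathbb E|\tilde g_x-g^*_x|^2\le C\ell^2U(x)^2.\tag{19}$$

**Localization.** Fix a piece with $D$ points. On its coordinates put $y_x(g)=(g_x-\tilde g_x)/U(x)$. Let $\sigma_P=e_P+\int U\,d\nu_P$, so that $\sum_P\pi_P\sigma_P\le C_\varepsilon$. Fix a Schwartz function $\Xi$ on $\mathbb R^D$ with $\Xi(0)=1$ and spectrum in the unit ball. Define
$$H(g)=\big(G_P(g)-\|\tilde g\|_{1,\nu_P}\big)\,\Xi\big(y(g)/\ell^3\big).$$
The first factor has modulus at most $\sigma_P(1+|y|)$, and $|1-\Xi(y/\ell^3)|\le C_\varepsilon\min(1,|y|/\ell^3)$. By (19), the difference
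$$\|\tilde g\|_{1,\nu_P}+H(g^*)-G_P(g^*)$$
has mean absolute value at most $C_\varepsilon\sigma_P/\ell$, and $L^2$ norm at most $C_\varepsilon\sigma_P\ell$.

**Fourier representation.** Write $H(g)=\int e^{iu\cdot g}\hat H(u)\,du$. In the $y$ coordinates, $H$ has $L^1$ norm at most $C_\varepsilon\sigma_P\ell^{3D+3}$, and by Lemma 6(ii) its spectrum lies in a ball of radius $C_\varepsilon$. The norm $\|\hat H\|_1$ is invariant under affine changes of variables, so
$$\|\hat H\|_1\le C_\varepsilon\sigma_P\ell^{3D+3}.$$
Each $u\in\operatorname{spec}H$ differs from a point of $\operatorname{spec}G_P$ by at most $\ell^{-3}/U(x)$ in coordinate $x$. By (13) and Lemma 6(ii), the vector $\bar\Pi^\top u$ satisfies the hypothesis of Lemma 4 for large $\ell$.

**The estimator.** Define
$$T=\operatorname{Re}\sum_P\pi_P\Big(\|\tilde g\|_{1,\nu_P}+\int e^{-i\ell\mu\sum_xu_x}\;T_{\bar\Pi^\top u}\;\hat H(u)\,du\Big),$$
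where $H$ depends on $P$. Since $\Theta$ is compact, we may take $u\mapsto T_{\bar\Pi^\top u}$ piecewise constant on a fine finite partition, at the price of doubling the bias in Lemma 4. The integral is then a finite sum.

The pilot is independent of the statistics in Lemma 4. Therefore the bias of $T$ is at most
$$\sum_P\pi_Pe_P+C_\varepsilon\ell^{-1}+\ell^{C_\varepsilon}e^{-\ell^{1/4}}+o(1),$$
and its standard deviation is at most $\ell^{C_\varepsilon}e^{\ell+\ell^{3/4}}$. For large $\ell$, Lemma 6(i) now gives both bounds of Lemma 3. ∎
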